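# Stochastic Conjugate Gradient Peaceman-Rachford Splitting Stalls: A Sharp Memory Condition for Its Inner Loop

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether the Stochastic Conjugate Gradient Peaceman-Rachford Splitting Method (SCG-PRSM) of Ma, Ma, Na and Peng solves its subproblem when its inner loop runs for long enough. That loop feeds sampled gradients to the Fletcher-Reeves recursion and searches along the resulting lines. We show that it generically stalls, even if the line search uses the true objective: with probability one, it converges only if it lands exactly on the minimizer. For any deterministic damping of the Fletcher-Reeves coefficient, we find the necessary and sufficient condition for convergence. It is $\sum_m N_m^{-2}=\infty$, where $N_m$ is the effective number of gradients in the $m$th direction. For an isotropic quadratic with rotation-invariant noise in dimension $p\ge3$, the undamped loop converges at the exact rate $m^{-1/(p-2)+o(1)}$. Finally, we give a generalized lasso problem on which the ergodic objective error of SCG-PRSM stays bounded away from zero, however the inner loop lengths are chosen.

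## 1 Introduction

Many regularized learning problems have the form

$$\min_{x\in\mathbb R^p,\ y\in\mathcal Y}\ \theta_1(x)+\theta_2(y)\quad\text{s.t.}\quad Ax+By=b,\qquad \theta_1=\frac1n\sum_{i=1}^n f_i, \tag{1}$$

with smooth convex losses $f_i$, a convex regularizer $\theta_2$ and a closed convex set $\mathcal Y$.

He et al. [8] introduced the strictly contractive Peaceman-Rachford splitting method for such problems. Gu et al. [6] added proximal terms and a second relaxation factor. Ma, Ma, Na and Peng [12] then proposed two stochastic versions, which replace the $x$-subproblem by an inner loop. The first, SS-PRSM, uses variance-reduced gradient steps, and its $O(1/t)$ ergodic rate comes from letting the inner loops grow. Related $O(1/t)$ results appear in [2, 13]. The second, SCG-PRSM, uses Fletcher-Reeves (FR) directions [5] built from sampled gradients, together with a line search. It is supported in [12] by experiments only. This leaves a natural question: *do growing inner loops also make SCG-PRSM converge?*

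The deterministic theory suggests that they do. FR converges globally with exact line search [18] and with a strong Wolfe search [1]. Powell [15] showed that a poor direction can slow it down for many steps, and Das Gupta et al. [4] gave non-asymptotic bounds. The stochastic analyses in [10, 17] rely on variance reduction. In particular, Jin et al. [10] prove linear convergence assuming that all FR coefficients are at most some $\hat\beta<1$. The product of these coefficients telescopes, so that assumption forces the sampled gradients to decay geometrically. It cannot hold when the noise persists at the solution, as it does in SCG-PRSM.

We answer the question negatively and identify the cause. Our main results are as follows.

1. We determine which damping schedules make the inner loop converge. For long memory, we bound the logarithm of the error above and below by quantities of the same order (Theorem 1). Dropping the conjugate term gives linear convergence, while undamped FR stalls. The result covers exact, Wolfe and Armijo searches.
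2. The stall uses a generic asymmetry of the noise. In a fully symmetric model, we find the exact convergence exponent $1/(p-2)$ (Theorem 2).
3. Restarting at each outer iteration does not rescue the method. SCG-PRSM can fail in the ergodic sense for every choice of inner loop lengths (Theorem 3).

## 2 Background

This section recalls the outer iteration, credits the tools we use, and fixes notation.

### 2.1 Related Algorithms

Let $L_\beta(x,y,\lambda)=\theta_1(x)+\theta_2(y)-\langle\lambda,Ax+By-b\rangle+\frac\beta2\|Ax+By-b\|^2$. The outer iteration of [6, 12], with no proximal term in $y$, is

$$\begin{aligned}
x_{k+1}&\approx\arg\min_h\ \phi(h),\qquad \phi(h)=L_\beta(h,y_k,\lambda_k)+\tfrac12\|h-x_k\|_S^2,\\
\lambda_{k+1/2}&=\lambda_k-\alpha\beta(Ax_{k+1}+By_k-b),\\
y_{k+1}&=\arg\min_{y\in\mathcal Y}L_\beta(x_{k+1},y,\lambda_{k+1/2}),\\
\lambda_{k+1}&=\lambda_{k+1/2}-\gamma\beta(Ax_{k+1}+By_{k+1}-b).
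\end{aligned}\tag{2}$$

Our analysis starts from the classical fact that a conjugate gradient direction is proportional to $\sum_j g_j/\|g_j\|^2$, which goes back to Hestenes and Stiefel [9]. Measuring progress by the angle to the gradient is due to Zoutendijk [18]. Linear convergence of line searches along independent random directions is known from Random Pursuit [16]. Lemma 3 follows the principle that noise prevents convergence to unstable points [14], and Theorem 2 uses Lamperti's method [11].

### 2.2 Notations

Fix an outer iteration. Replacing $\theta_1$ by $f_i$ in $\phi$ defines $\phi_i$, so that $\phi=\frac1n\sum_i\phi_i$. Let $h^*$ minimize $\phi$, and put

$$\Delta(h)=\phi(h)-\phi(h^*),\qquad \xi_i(h)=\frac{\nabla\phi_i(h)}{\|\nabla\phi_i(h)\|^2},\qquad \Psi=\frac1n\sum_{i=1}^n\xi_i(h^*).$$

For $h\ne h^*$ and a unit vector $u$, let $\hat g(h)=\nabla\phi(h)/\|\nabla\phi(h)\|$ and

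$$s(h,u)=\left(\frac{\phi(h)-\min_{t\in\mathbb R}\phi(h+tu)}{\Delta(h)}\right)^{1/2}\in[0,1].$$

Thus $s^2$ is the fraction of the error that an exact search along $u$ removes.

## 3 Stochastic Conjugate Gradient PRSM

### 3.1 The Inner Loop

We include deterministic damping factors $\rho_m\in[0,1]$. SCG-PRSM is the case $\rho_m\equiv1$.

> **Algorithm 1** (inner loop of length $M$)
>
> Set $h_0=x_k$. For $m=0,\dots,M-1$:
>
> 1. Draw $i_m$ uniformly from $\{1,\dots,n\}$, independently of the past, and set $g_m=\nabla\phi_{i_m}(h_m)$.
> 2. Set $d_m=-g_m+\rho_m\dfrac{\|g_m\|^2}{\|g_{m-1}\|^2}\,d_{m-1}$, with $d_0=-g_0$.
> 3. Choose $h_{m+1}$ on the line $\ell_m=h_m+\mathbb Rd_m$.
>
> Return $x_{k+1}=\frac1M\sum_{m=1}^Mh_m$.

The description in [12] needs some interpretation. Its text names the FR method, although its displayed coefficient has numerator $g_{k+1}^Tg_k$. We use the standard FR coefficient. It also mentions both Armijo and Wolfe searches. We give the search access to the true objective and true slope, and require only that, for a fixed $\sigma\in(0,1)$,

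$$\phi(h_m)-\phi(h_{m+1})\ge\sigma\Big(\phi(h_m)-\min_{\ell_m}\phi\Big). \tag{3}$$

The choice of $h_{m+1}$ may depend on anything except future samples.

Exact search satisfies (3). For smooth strongly convex $\phi$, so do a Wolfe search and Armijo backtracking from a trial step of fixed length, applied to whichever of $\pm d_m$ points downhill. Indeed, each gains at least a constant times the squared slope, and the best possible gain is at most another constant times it.

### 3.2 Damping and Memory

Define the *memory* $N_m$ and the sum $\Gamma_M$ by

$$N_0=1,\qquad N_m=\rho_mN_{m-1}+1,\qquad \Gamma_M=\sum_{m<M}N_m^{-2}.$$

Without the conjugate term, $\Gamma_M=M$. For undamped FR, $N_m=m+1$ and $\Gamma_\infty=\pi^2/6$. A restart corresponds to $\rho_m=0$.

We say that the memory is *long* if $\sum_m e^{-tN_m}<\infty$ for every $t>0$. This holds whenever $\Gamma_\infty<\infty$, and whenever $N_m$ grows at least like a positive power of $m$.

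## 4 Convergence Analysis

This section shows that $\Gamma_M$ governs the progress of Algorithm 1. Complete proofs are in the supplementary material.

**Assumptions.** Let $p\ge2$, $h_0\ne h^*$ and $U=\{h:\phi(h)\le\phi(h_0)\}$.

1. Each $\phi_i$ is $C^1$, and $\phi$ is $\mu$-strongly convex and $L$-smooth. Put $\kappa=L/\mu$.
2. No $\nabla\phi_i$ vanishes on $U$, and the vectors $\nabla\phi_i(h^*)$ span $\mathbb R^p$. Put $\Xi=\max_i\max_U\|\xi_i\|$.
3. $\Psi\ne0$.

Strong convexity is automatic when $S\succ0$. The vectors $\nabla\phi_i(h^*)$ always sum to zero. For $n>p$, almost every configuration with zero sum consists of nonzero vectors, spans $\mathbb R^p$ and has $\Psi\neq0$. So Assumptions 2 and 3 describe a generic subproblem with a warm start. Under Assumption 2, the stopping test $\|g_m\|\le\varepsilon$ of [12] never fires if $\varepsilon<1/\Xi$.

Write

$$\Delta_m=\Delta(h_m),\quad v_m=\frac{d_m}{\|g_m\|^2},\quad u_m=\frac{v_m}{\|v_m\|},\quad s_m=s(h_m,u_m),\quad\delta_m=\|u_m-u_{m-1}\|,$$

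with $s_m=0$ if $v_m=0$. An *exact hit* is the event that $h_m=h^*$ for some finite $m$.

**Lemma 1.** We have $v_m=\rho_mv_{m-1}-\xi_{i_m}(h_m)$, where $v_{-1}=0$, and $\|v_m\|\le\Xi N_m$. If the memory is long, then almost surely

$$\limsup_m\|v_m/N_m+\Psi\|\le\limsup_m\max_i\|\xi_i(h_m)-\xi_i(h^*)\|.$$

**Lemma 2.** Under Assumption 1, the following hold wherever the terms are defined.

(a) $|\langle\hat g(h),u\rangle|\le\sqrt\kappa\,s(h,u)$.

(b) $|s(h,u)-s(h,u')|\le3\sqrt\kappa\,\|u-u'\|$.

(c) $1-s_m^2\le\Delta_{m+1}/\Delta_m\le1-\sigma s_m^2$, and $s(h_{m+1},u_m)\le\chi(s_m)$, where $\chi(s)=s\sqrt{(1-\sigma)/(1-\sigma s^2)}\le s$.

Near $h^*$, these lemmas say that the search line turns by $O(1/N_m)$ per step. An inexact search might still converge by keeping the line aimed almost exactly at $h^*$. The next lemma excludes this.

**Lemma 3.** Suppose the memory is long. Almost surely, if $h_m\to h^*$ without an exact hit, then $s_m\to0$.

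These lemmas lead to the main theorem.

**Theorem 1.** Let Assumptions 1–3 and (3) hold. There are constants $c,C>0$, independent of the damping schedule, with the following properties.

(i) For every schedule and every $M$, $\ \mathbb E\Delta_M\le e^{-c\Gamma_M}\Delta_0$.

(ii) If the memory is long, then almost surely either an exact hit occurs or $\inf_M e^{C\Gamma_M}\Delta_M>0$.

In particular, if $\Gamma_\infty=\infty$, then $h_m\to h^*$ almost surely. If $\Gamma_\infty<\infty$, then almost surely $\lim_m\Delta_m>0$ unless an exact hit occurs. If the memory is long and $\Gamma_\infty=\infty$, then $\log(\Delta_0/\Delta_M)=\Theta(\Gamma_M)$ almost surely, again barring an exact hit.

For $\rho_m=1-(m+1)^{-a}$ with $a>0$, the memory is $\Theta(m^{\min(a,1)})$. Barring exact hits, we obtain the following rates.

| Damping | Error $\Delta_M$ |
|---|---|
| constant $\rho<1$ | $\exp(-\Omega(M))$ |
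| $0<a<1/2$ | $\exp(-\Theta(M^{1-2a}))$ |
| $a=1/2$ | $M^{-\Theta(1)}$ |
| $a>1/2$, or no damping | positive limit |

For the undamped loop, averaging does not remove the stall, and exact hits are exceptional.

**Corollary 1.** Let $\rho_m\equiv1$.

(a) If $h_0$ is close enough to $h^*$, then almost surely either an exact hit occurs or the output $\frac1M\sum_{m=1}^Mh_m$ does not converge to $h^*$.

(b) Let the $\phi_i$ be quadratics with fixed Hessians, let $n>p$, and let the search be exact. For Lebesgue-almost every choice of $h_0-h^*$ and of vectors $\nabla\phi_i(h^*)$ with zero sum, no sequence of samples produces an exact hit.

**Remark.** Theorem 1(ii) also holds for searches restricted to the half-line $h_m+\mathbb R_+d_m$. Restrict the minima in (3) and in the definition of $s$ to half-lines. The proofs of Lemma 2(b), Lemma 2(c), Lemma 3 and Theorem 1(ii) are then unchanged.

## 5 Examples

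We now analyze two test problems. The first has symmetric noise, and the second concerns the full splitting method.

### 5.1 Isotropic Noise

Symmetric noise gives $\Psi=0$, so the direction no longer settles. It behaves instead like the direction of a transient random walk.

**Theorem 2.** Let $p\ge3$, $\phi(h)=\frac12\|h-h^*\|^2$ and $g_m=\nabla\phi(h_m)+\zeta_m$. Suppose the $\zeta_m$ are i.i.d. with a bounded rotation-invariant density. For undamped FR with exact search and any $h_0\ne h^*$,

$$\lim_{m\to\infty}\frac{\log\Delta_m}{\log m}=-\frac1{p-2}\qquad\text{almost surely.}$$

This includes isotropic Gaussian noise of any positive variance, although without noise the method finishes in one step.

### 5.2 A Generalized Lasso Problem

We use the algorithm parameters from the experiments of [12]: $\alpha=0.4$, $\gamma=\beta=1$ and $S=I$. Take $x\in\mathbb R^2$ and

$$A=(0,\tfrac12),\quad B=-1,\quad b=0,\quad \mathcal Y=[0,\infty),\quad\theta_2(y)=\nu|y|,\quad f_i(x)=\langle c_i,x\rangle.$$

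There are $n-2$ *common* samples $c_i=e_1=(1,0)$ and two *rare* samples $c_i=(1-n/2,\pm G)$. The losses average to zero, and the optimal value is $0$.

Run undamped FR with exact search. We allow any finite inner loop lengths $M_k\ge1$, which may depend on the samples drawn so far. A loop ends at the latest when a sampled gradient vanishes. The output may be the average or the last iterate.

Put $w_k=Ax_k$ and $r_k=\frac12(w_k-y_k-\lambda_k)$. The subproblem has Hessian $\mathrm{diag}(1,\frac54)$ and gradient $(0,r_k)$ at $x_k$. Hence $Ah^*=w_k+\frac15(\lambda_k+y_k-w_k)$. Since $\phi(x_{k+1})\le\phi(x_k)$,

$$w_{k+1}=w_k+\frac{\omega_k}5(\lambda_k+y_k-w_k)\quad\text{for some }\omega_k\in[0,2]. \tag{4}$$

Let $\hat\omega_k=1$ if the first sample of loop $k$ is rare, and $\hat\omega_k=0$ otherwise. If $r_k=0$, we take $\omega_k=\hat\omega_k$. Near the solution, the first sample essentially decides the outcome of the whole loop.

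**Lemma 4.** Given $n\ge4$ and $\epsilon>0$, there are $G,r_*>0$, independent of $\nu$ and of the loop lengths, such that conditionally on the earlier loops:

(a) $|\omega_k-1|\le\epsilon$ with probability at least $1/n$;

(b) if $|r_k|\le r_*$, then $|\omega_k-\hat\omega_k|\le\epsilon$ with probability at least $1-\epsilon$.

When $y_k=y_{k+1}=0$, the state $z_k=(w_k,\lambda_k)$ satisfies $z_{k+1}=R(\omega_k)z_k$, where

$$R(\omega)=\begin{pmatrix}1&0\\-1.4&1\end{pmatrix}\begin{pmatrix}1-\omega/5&\omega/5\\0&1\end{pmatrix}.$$

The multiplier builds up while successive loops stall, and the next successful loop overshoots. This makes the solution repelling.

**Lemma 5.** Fix $n$ sufficiently large. For all sufficiently large $J$ and all unit vectors $z$,

$$\mathbb E\log\|R(\hat\omega_J)\cdots R(\hat\omega_1)z\|\ge3.$$

**Theorem 3.** There are $n,G,\nu$ and $c_*>0$ with the following property. Start SCG-PRSM from $y_0=\lambda_0=0$ and any $x_0$ with $Ax_0\ne0$. For every choice of inner loop lengths, the ergodic averages $(\bar x_t,\bar y_t)=\frac1t\sum_{k=1}^t(x_k,y_k)$ satisfy

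$$\liminf_{t\to\infty}\big[\theta_1(\bar x_t)+\theta_2(\bar y_t)\big]\ge c_*\qquad\text{almost surely.}$$

The objective is nonnegative, so Fatou's lemma gives the same bound in expectation. Thus the ergodic guarantee stated for SS-PRSM in [12] has no general analogue for SCG-PRSM, at any rate.

## 6 Conclusion and future work

The inner loop of SCG-PRSM gives old gradients as much weight as new ones, so its search line turns too slowly. Barring exact hits, damping restores convergence exactly when $\sum_mN_m^{-2}=\infty$. Without damping, the full splitting method can fail.

Our results concern line searches on the true subproblem objective, and searches on the sampled loss need a separate analysis. The objective in Theorem 3 is flat in one coordinate. We have not proved that failure also occurs with $A=I$ and a strongly convex loss.

---

# Supplementary Material

## A Proofs for Section 4

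### Proof of Lemma 1

Dividing the recursion for $d_m$ by $\|g_m\|^2$ gives the recursion for $v_m$. Therefore

$$v_m=-\sum_{j\le m}\pi_{mj}\,\xi_{i_j}(h_j),\qquad \pi_{mj}=\prod_{l=j+1}^m\rho_l\in[0,1],\qquad\sum_j\pi_{mj}=N_m.$$

This gives the norm bound.

Since $\sum_j\pi_{mj}^2\le N_m$, Hoeffding's inequality in each coordinate gives

$$\mathbb P\Big(\Big\|\sum_j\pi_{mj}(\xi_{i_j}(h^*)-\Psi)\Big\|>\epsilon N_m\Big)\le2p\,e^{-\epsilon^2N_m/(2p\Xi^2)}.$$

For long memory this is summable for every $\epsilon>0$, so the sum inside the norm is $o(N_m)$ almost surely. The rest of $v_m/N_m+\Psi$ is a convex combination of the vectors $\xi_{i_j}(h^*)-\xi_{i_j}(h_j)$, with weights at most $1/N_m\to0$. The claim follows. ∎

### Proof of Lemma 2

(a) Smoothness gives $s^2\Delta(h)\ge\langle\nabla\phi(h),u\rangle^2/(2L)$. Strong convexity gives $\|\nabla\phi(h)\|^2\ge2\mu\Delta(h)$. Combine the two.

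(b) Write $s=s(h,u)$, $s'=s(h,u')$, $\Delta=\Delta(h)$ and $\delta=\|u-u'\|$. We may assume $s>s'$ and $\sqrt\kappa\,\delta\le1$. Let $t$ minimize $\phi(h+tu)$. Then $|t|\le s\sqrt{2\Delta/\mu}$ and $\|\nabla\phi(h+tu)\|\le\sqrt{2L\Delta}$. Smoothness gives

$$\phi(h+tu')-\phi(h+tu)\le(2\sqrt\kappa\,s\delta+\kappa s^2\delta^2)\Delta\le3\sqrt\kappa\,s\delta\Delta.$$

Hence $s^2-s'^2\le3\sqrt\kappa\,s\delta$. Divide by $s+s'\ge s$.

(c) The minimum of $\Delta$ on $\ell_m$ is $(1-s_m^2)\Delta_m$. Together with (3), this gives the first two inequalities. It also gives

$$1-s(h_{m+1},u_m)^2\ge\frac{(1-s_m^2)\Delta_m}{\Delta_{m+1}}\ge\frac{1-s_m^2}{1-\sigma s_m^2},$$

which is the last claim. ∎

### Proof of Lemma 3

Suppose $h_m\to h^*$ without an exact hit. By Lemma 1, $\|v_m\|/N_m\to\|\Psi\|$. Since $N_m\to\infty$, we have $\rho_m>0$ for large $m$. The unit vectors of $v_m$ and $\rho_mv_{m-1}$ differ by at most $2\Xi/\|v_m\|$. Combining this with Lemma 2, for large $m$,

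$$\delta_m\le\frac{3\Xi}{\|\Psi\|N_m},\qquad s_{m+1}\le\chi(s_m)+3\sqrt\kappa\,\delta_{m+1}. \tag{5}$$

*Step 1: either $s_m\to0$ or $s_m\to1$.* Suppose $s_m\le a$ infinitely often, for some $a\in(0,1)$. On $[0,a]$ we have $\chi(s)\le\vartheta s$, with $\vartheta=\chi(a)/a<1$. Since $\delta_m\to0$, (5) eventually keeps $s_m$ in $[0,a]$, and then forces $s_m\to0$.

*Step 2: consequences of $s_m\to1$.* Assume $s_m\to1$. Put $D_m=\|h_m-h^*\|$ and $q_m=\operatorname{dist}(h^*,\ell_m)$. Let $\Pi_m$ be the orthogonal projection onto $(h_m-h^*)^\perp$. Both $\ell_{m-1}$ and $\ell_m$ pass through $h_m$, so

$$q_m=D_m\|\Pi_mu_m\|,\qquad q_{m-1}=D_m\|\Pi_mu_{m-1}\|,\qquad|q_m-q_{m-1}|\le D_m\delta_m.$$

Strong convexity and smoothness give $q_m^2\le\kappa(1-s_m^2)D_m^2$. Hence $q_{m-1}/D_m\to0$.

By Lemma 2(c), $D_{m+j}\le\sqrt\kappa\,(1-\sigma/2)^{j/2}D_m$ for large $m$. Call $m$ a *record* if $N_l\ge N_m$ for all $l\ge m$. Records are deterministic, and there are infinitely many because $N_m\to\infty$. Since $q_l\to0$, every large record $m$ and every $K\ge0$ satisfy

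$$q_{m+K}\le\sum_{l>m+K}D_l\delta_l\le C'(1-\sigma/2)^{K/2}\frac{D_m}{N_m}, \tag{6}$$

where $C'$ does not depend on $m$ or $K$.

*Step 3: some sample always pushes the line away.* The vectors $\nabla\phi_i(h^*)$ span $\mathbb R^p$ and sum to zero. Therefore

$$c_0=\min_{\|e\|=1}\max_i\langle e,-\xi_i(h^*)\rangle>0.$$

Since $p\ge2$, we can choose a unit vector $e'_m\perp h_m-h^*$ with $\langle e'_m,v_{m-1}\rangle=\|\Pi_mv_{m-1}\|$. Let $j_m$ maximize $\langle e'_m,-\xi_i(h_m)\rangle$ over $i$, and set $j_m=1$ if $h_m=h^*$. This index is defined on every run and is determined before $i_m$ is drawn. The events $\{i_m=j_m\}$ are therefore independent, each with probability $1/n$.

Put $V=\rho_m\|v_{m-1}\|$ and $t=q_{m-1}/D_m$. Note that $V+\Xi\le\Xi N_m$. In the situation of Step 2, if $m$ is large and $i_m=j_m$, then

$$\frac{q_m}{D_m}\ge\frac{Vt+c_0/2}{V+\Xi}=t+\frac{c_0/2-\Xi t}{V+\Xi}\ge t+\frac{c_0}{4\Xi N_m}.$$

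That is, $q_m\ge q_{m-1}+c_0D_m/(4\Xi N_m)$.

Almost surely, for every $K$, infinitely many records $m$ have $i_l=j_l$ for all $m\le l\le m+K$. At any large record of this kind, $q_{m+K}\ge c_0D_m/(4\Xi N_m)$. Since $D_m>0$, this contradicts (6) for large $K$. So $s_m\to0$. ∎

### Proof of Theorem 1

(i) Let

$$c_1=\inf_{h\in U\setminus\{h^*\}}\ \frac1{n\Xi^2}\sum_i\langle\hat g(h),\xi_i(h)\rangle^2.$$

Near $h^*$, this sum is bounded away from zero by the spanning assumption. Elsewhere on the compact set $U$ it is continuous. It is also positive there, because $\frac1n\sum_i\langle\hat g(h),\nabla\phi_i(h)\rangle=\|\nabla\phi(h)\|>0$. Thus $c_1>0$.

Put $X_m=\langle\hat g(h_m),\xi_{i_m}(h_m)\rangle^2/\Xi^2$, with $X_m=1$ after an exact hit. Then $X_m\in[0,1]$, and its conditional mean is at least $c_1$.

Since $\xi_{i_m}(h_m)=\rho_mv_{m-1}-v_m$, Lemma 1 and Lemma 2(a),(c) give

$$\sqrt{X_m}\le\sqrt\kappa\,N_m(s_{m-1}+s_m)$$

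before any exact hit, where $s_{-1}=0$. Hence $\sum_{m<M}X_m/N_m^2\le4\kappa\sum_{m<M}s_m^2$, and Lemma 2(c) yields

$$\Delta_M\le\Delta_0\exp\Big(-\frac\sigma{4\kappa}\sum_{m<M}\frac{X_m}{N_m^2}\Big).$$

This bound is trivial after an exact hit. Take conditional expectations successively, using $e^{-x}\le1-x/2$ on $[0,1]$. This proves (i) with $c=\sigma c_1/(8\kappa)$.

(ii) There is nothing to prove if $\lim\Delta_m>0$. Otherwise, barring an exact hit, Lemma 3 applies. From some random index $m_0$ onward, (5) holds and $s_m\le1/2$. With $\vartheta=2\chi(1/2)<1$, Minkowski's inequality gives

$$(1-\vartheta)\Big(\sum_{m_0\le m<M}s_m^2\Big)^{1/2}\le1+\frac{9\sqrt\kappa\,\Xi}{\|\Psi\|}\,\Gamma_M^{1/2}.$$

Lemma 2(c) gives $\Delta_M\ge\Delta_{m_0}\exp(-2\sum_{m_0\le m<M}s_m^2)$, which proves (ii).

Finally, suppose $\Gamma_\infty=\infty$, and let $M(j)$ be the first index with $\Gamma_{M(j)}\ge j$. By (i) and Markov's inequality,

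$$\mathbb P\big(\Delta_{M(j)}>e^{-cj/2}\Delta_0\big)\le e^{-cj/2}.$$

The Borel-Cantelli lemma and the monotonicity of $\Delta_m$ give $\Delta_M\le e^{-c(\Gamma_M-1)/2}\Delta_0$ for all large $M$, almost surely. The remaining assertions follow from this and (ii). ∎

### Proof of Corollary 1

(a) Take $U$ so small that $\|\xi_i(h)-\xi_i(h^*)\|\le\|\Psi\|/2$ on $U$ for all $i$. Lemma 1 then gives $\liminf\|v_m\|/m>0$, so $\delta_m=O(1/m)$.

Without an exact hit, Theorem 1 gives $\lim\Delta_m>0$. Lemma 2(c) then gives $s_m\to0$, and the recursion in (5) improves this to $s_m=O(1/m)$. Both $h_m$ and $h_{m+1}$ lie within $s_m\sqrt{2\Delta_m/\mu}$ of the minimizer on $\ell_m$. Hence $\|h_{m+1}-h_m\|=O(1/m)$.

Hardy's Tauberian theorem [7] says that a sequence with $O(1/m)$ increments and convergent Cesàro means converges to the limit of those means. Since $h_m\not\to h^*$, the means cannot converge to $h^*$.

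(b) Fix $i_0,\dots,i_{m-1}$. Then $h_m-h^*$ is a rational function of the parameters. There are countably many finite sample sequences, so it suffices to find one parameter value at which this function is defined and nonzero.

Since $n\ge3$, we can make $\nabla\phi_{i_0}(h^*)$ nonzero and arbitrarily small, while the other gradients stay bounded away from zero. The vectors $v_j^*=-\sum_{l\le j}\xi_{i_l}(h^*)$, $j<m$, are then nonzero and nearly parallel. As $h_0\to h^*$,

$$h_m-h^*=P_{m-1}\cdots P_0(h_0-h^*)+o(\|h_0-h^*\|),$$

where $P_j$ is the $\nabla^2\phi$-orthogonal projection with kernel $\mathbb Rv_j^*$. The product is close to a single projection of rank $p-1\ge1$, so it is nonzero. ∎

## B Proof of Theorem 2

Write $\xi=g_m/\|g_m\|^2$, so that $v_m=v_{m-1}-\xi$, and put $X=\|v_{m-1}\|$. All expectations in this proof are conditional on the past.

The bounded density gives $\mathbb P(\|\xi\|>t)=O(t^{-p})$. Hence $\mathbb E\|\xi\|^{5/2}$ is uniformly bounded. Since $\xi$ has a density, almost surely no $v_m$ vanishes and no exact hit occurs. Exact search gives $\hat g(h_m)\perp v_{m-1}$, and therefore

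$$\frac{\Delta_{m+1}}{\Delta_m}=1-\frac{\langle\hat g(h_m),\xi\rangle^2}{\|v_m\|^2}. \tag{7}$$

The law of $\xi$ is invariant under orthogonal maps that fix $\hat g=\hat g(h_m)$. Thus

$$\mathbb E\langle v_{m-1},\xi\rangle=0,\qquad\mathbb E\,\xi\xi^T=a_\parallel\,\hat g\hat g^T+a_\perp(I-\hat g\hat g^T).$$

Here $a_\parallel$ and $a_\perp$ are positive functions of $\|h_m-h^*\|\in[0,\|h_0-h^*\|]$. They are continuous by uniform integrability, and they have a common value $a_0>0$ at zero.

*Step 1: drift estimates.* Let $F(v)=\log(1+\|v\|^2)$ and $H(v)=(1+\|v\|^2)^{-\epsilon}$, with $0<\epsilon<1/4$. Expand both to second order about $v_{m-1}$.

On $\{\|\xi\|\le X/2\}$, the remainder is $O(\|\xi\|^3/X^3)$, which has expectation $O(X^{-5/2})$. On the complement, the increments are $O(\log(2+\|\xi\|))$. By the moment bound, the increments and the Taylor terms together contribute $O(X^{-5/2}\log X)$ there. Hence, uniformly as $X\to\infty$,

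$$\begin{aligned}
\mathbb EF(v_m)-F(v_{m-1})&=X^{-2}\big(a_\parallel+(p-3)a_\perp+o(1)\big),\\
\mathbb EH(v_m)-H(v_{m-1})&=-\epsilon X^{-2-2\epsilon}\big(a_\parallel+(p-3-2\epsilon)a_\perp+o(1)\big).
\end{aligned}\tag{8}$$

The same splitting shows that the increment of $F$ has conditional variance $O(X^{-2})$.

*Step 2: $\|v_m\|\to\infty$.* By symmetry, each step increases $\|v_m\|^2$ by at least a fixed amount with probability bounded below. So $\|v_m\|$ is almost surely unbounded.

For small $\epsilon$, (8) shows that $H(v_m)$ is a supermartingale outside some ball. By optional stopping, the probability of returning from radius $Q'$ to a fixed radius $Q$ tends to zero as $Q'\to\infty$. Hence $\|v_m\|\to\infty$ almost surely.

*Step 3: the rate.* Put $T_m=\sum_{j<m}\|v_j\|^{-2}$. The martingale part of $F(v_m)$ converges if $T_\infty<\infty$, and is $o(T_m)$ otherwise. In the first case, (8) would make $F(v_m)$ converge, contradicting Step 2. So $T_m\to\infty$, and $\log\|v_m\|^2\ge c'T_m$ eventually, for some $c'>0$.

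It follows that $\|v_m\|^{-5/2}\le(T_{m+1}-T_m)e^{-c'T_m/4}$ eventually, and the right side is summable. By the conditional Borel-Cantelli lemma, $\|\xi\|\le X/2$ at all but finitely many steps.

By (7), the variable $\log(\Delta_m/\Delta_{m+1})\mathbf 1\{\|\xi\|\le X/2\}$ lies in $[0,\log2]$ and has conditional mean $(a_\parallel+o(1))X^{-2}$. Its conditional variance is therefore $O(X^{-2})$, and the martingale strong law gives $\Delta_m\to0$. Consequently $a_\parallel,a_\perp\to a_0$, and

$$\log(1/\Delta_m)\sim a_0T_m,\qquad\log\|v_m\|^2\sim\Lambda T_m,\qquad\Lambda=(p-2)a_0.$$

The second relation says that $T_{m+1}-T_m=e^{-(\Lambda+o(1))T_m}$. So the increments of $e^{\Lambda'T_m}$ tend to infinity when $\Lambda'>\Lambda$, and to zero when $0<\Lambda'<\Lambda$. Hence $\Lambda T_m\sim\log m$, and $\log(1/\Delta_m)\sim(\log m)/(p-2)$. ∎

## C Proofs for Section 5.2

### Proof of Lemma 4

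We may assume $r_k\ne0$. The vector $h_0-h^*$ lies on the second coordinate axis, so $\Delta(x_{k+1})\ge(1-\omega_k)^2\Delta_0$.

Suppose the first sample is rare and $|\pm G+r_k|\ge G/2$. Then the sine of the angle between $d_0$ and that axis is at most $n/G$. It follows that

$$\Delta(x_{k+1})\le\Delta_1\le(n/G)^2\Delta_0,$$

and so $|\omega_k-1|\le n/G$. At least one rare sample always qualifies, and both do if $|r_k|\le G/2$. For large $G$, this proves (a) and the rare case of (b).

Now suppose the first sample is common and $|r_k|\le r_*$. Give the loop an infinite sample sequence, and let $n_m$ count the common samples among $i_0,\dots,i_m$. By the strong law, there is $K=K(n,\epsilon)$ such that, with probability at least $1-\epsilon$, we have $n_m\ge(m+1)/K$ for all $m$. We work on this event. Put $\eta=r_*+1/G$, which we will take small. The constants below depend only on $K$.

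Throughout the loop, $\|\nabla\phi(h_m)\|\le\sqrt{2L\Delta_0}=|r_k|$. So common samples have $\xi_i(h_m)=e_1+O(\eta)$, and rare samples have $\xi_i(h_m)=O(\eta)$. Therefore $v_m=-n_me_1+O(\eta(m+1))$, which gives

$$\|u_m+e_1\|=O(\eta),\qquad\delta_m=O(\min\{\eta,1/m\}).$$

We have $s(h_0,e_1)=0$, and exact search gives $s(h_m,u_{m-1})=0$. By Lemma 2(b),

$$s_m=O(\eta),\qquad\sum_ms_m^2=O(\eta),\qquad s(h_m,e_1)=O(\eta).$$

The second bound gives $\Delta_m=(1-O(\eta))\Delta_0$. The third says that the first coordinate carries only a fraction $O(\eta^2)$ of $\Delta_m$. So the second coordinate of $h_m-h^*$ keeps its initial modulus, up to a factor $1-O(\eta)$. By the first bound, each step has relative length $O(\eta)$, so this coordinate never changes sign.

Hence $\omega_k=O(\eta)$, whatever the loop length. Taking $\eta$ small proves (b). ∎

### Proof of Lemma 5

We use the following standard result of Furstenberg and Kifer; see [3, Chapter 4]. Let $Y_1,Y_2,\dots$ be i.i.d. invertible real matrices taking finitely many values, with no common invariant subspace other than $\{0\}$ and the whole space. Then $J^{-1}\mathbb E\log\|Y_J\cdots Y_1z\|$ converges to the top Lyapunov exponent, uniformly over unit vectors $z$.

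The matrix $R(1)$ has trace $1.52$ and determinant $0.8$, so it has no real eigenvector. It therefore suffices to show that the top exponent is positive.

Call a step with $\hat\omega=1$ a *solve*. The gaps $T_j$ between the $j$th and $(j+1)$st solves are i.i.d. geometric with parameter $2/n$. Let $P_j$ be the first coordinate after the $j$th solve. The state just before that solve is $(P_{j-1},\,5P_j-4P_{j-1})$. Its second coordinate changes by $-1.4\,T_jP_j$ before the next solve. Hence

$$P_{j+1}=(1.8-0.28\,T_j)P_j-0.8P_{j-1}. \tag{9}$$

Put $D_j=\max\{|P_j|,|P_{j-1}|\}$. Equation (9) gives $D_{j+1}\ge D_j/(4T_j)$.

Let $I_j$ be the indicator of $|P_{j+1}|<\sqrt n\,|P_j|$. Given the past, at most $9\sqrt n$ values of $T_j$ produce this event, and each has probability at most $2/n$. So $\mathbb EI_j\le18/\sqrt n$. If $I_{j-1}=I_j=0$, then $D_{j+1}\ge\sqrt nD_j$. By the Cauchy-Schwarz inequality, for $j\ge2$,

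$$\mathbb E\log\frac{D_{j+1}}{D_j}\ge\tfrac12\log n-\mathbb E\big[(I_{j-1}+I_j)\log(4\sqrt n\,T_j)\big]\ge\big(\tfrac12-O(n^{-1/4})\big)\log n.$$

For large $n$, the i.i.d. transfer matrices of (9) thus have a positive top exponent. They are conjugate, by a fixed matrix, to $R(0)^{T_j-1}R(1)$. The exponent of the original product is $2/n$ times theirs, so it is positive. ∎

### Proof of Theorem 3

*Step 1: the outer recursion.* Besides (4), the iteration (2) gives

$$y_{k+1}=(1.4w_{k+1}-0.4y_k-\lambda_k-\nu)_+,\qquad\lambda_{k+1}=\lambda_k-1.4w_{k+1}+0.4y_k+y_{k+1}.$$

By induction, $\lambda_k\ge-\nu$. Moreover, $y_k>0$ implies $\lambda_k=-\nu$ and $y_k\le1.4w_k$.

There is an absolute constant $C_0\ge2$ such that $\|R(\omega)^{\pm1}\|\le C_0$ for $\omega\in[0,2]$, and

$$\|z_{k+1}-R(\omega_k)z_k\|\le C_0(y_k+y_{k+1}),\qquad C_0^{-1}\min\{\|z_k\|,\nu\}\le\|z_{k+1}\|\le C_0\|z_k\|. \tag{10}$$

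Only the lower bound needs an argument. There are four cases.

- If $y_k=y_{k+1}=0$, use $\det R(\omega)\ge3/5$.
- If $y_{k+1}>0$, then $|\lambda_{k+1}|=\nu$.
- If $y_{k+1}=0<y_k\le\nu$, then $\lambda_{k+1}+1.4w_{k+1}\le-0.6\nu$.
- If $y_k>\nu$, then (4) gives $w_{k+1}\ge\frac35w_k\ge\frac37\nu$.

*Step 2: choice of constants.* Since $R(1)$ has nonreal eigenvalues, the orbit of every nonzero vector enters the half-plane of negative second coordinates. By compactness, there are $J_0$ and $Q\ge1$ with the following property: for every $z$, some $j\le J_0$ makes the second coordinate of $R(1)^jz$ at most $-4\|z\|/Q$.

Fix $n$ and $J\ge J_0$ as in Lemma 5. By uniform continuity and the bounds on $R^{\pm1}$, we can choose $\epsilon>0$ so that:

(A) The property above holds with the bound $-2\|z\|/Q$ when each factor $R(1)$ is replaced by any $R(\omega)$ with $|\omega-1|\le\epsilon$.

(B) The expectation in Lemma 5 is at least $2$ when the $\hat\omega_j$ are replaced by random $\omega_j\in[0,2]$ with $\mathbb P(|\omega_j-\hat\omega_j|>\epsilon)\le\epsilon$.

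Take $G$ and $r_*$ from Lemma 4, and set $\nu=r_*/(2C_0^JQ)$.

*Step 3: a drift inequality.* Consider the block of indices $k,\dots,k+J$. Define

$$\tilde z_j=R(\omega_{j-1})\cdots R(\omega_k)z_k,\qquad \tau=\tfrac14C_0^{-3J},\qquad E_k=\Big\{\sum_{j=k}^{k+J}y_j>\tau\nu\Big\}.$$

Outside $E_k$, (10) gives

$$\|z_j-\tilde z_j\|\le\tfrac12C_0^{-2J}\nu\qquad(k\le j\le k+J). \tag{11}$$

If all $y_j$ in the block vanish, then $z_j=\tilde z_j$. Otherwise some $\|z_j\|\ge\nu$, and hence $\|\tilde z_{k+J}\|\ge C_0^{-2J}\nu$. In both cases, $\|z_{k+J}\|\ge\frac12\|\tilde z_{k+J}\|$ outside $E_k$.

Put $W_k=\log\min\{\|z_k\|/\nu,\ C_0^JQ\}$. By (10) it is finite, and

$$|W_{k+J}-W_k|\le C_1:=\log(C_0^{2J}Q).$$

Let $C_2=n^J(2C_1+1)$ and $Z_k=W_{k+J}-W_k+C_2\mathbf 1_{E_k}$. We claim that

$$\mathbb E[Z_k\mid\text{loops before }k]\ge1. \tag{12}$$

Suppose first that $\|z_k\|\le Q\nu$. Then the truncation in $W$ is inactive, and $|r_j|\le2\|z_j\|\le r_*$ throughout the block. Both on and outside $E_k$,

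$$Z_k\ge\log\frac{\|\tilde z_{k+J}\|}{\|z_k\|}-\log2.$$

By Lemma 4(b) and (B), the conditional mean of the right side is at least $2-\log2\ge1$.

Suppose instead that $\|z_k\|>Q\nu$. By Lemma 4(a), with conditional probability at least $n^{-J}$, all $J$ loops have $|\omega_j-1|\le\epsilon$. By (A), some $\tilde z_j$ then has second coordinate below $-2\nu$. But $\lambda_j\ge-\nu$, so (11) fails and $E_k$ occurs. The conditional mean of $Z_k$ is therefore at least $-C_1+n^{-J}C_2\ge1$. This proves (12).

*Step 4: averaging.* The $Z_k$ are bounded. By (12) and the martingale strong law,

$$\liminf_{l\to\infty}\frac1l\sum_{i<l}Z_{iJ}\ge1\qquad\text{almost surely.}$$

The $W$ terms telescope, and $W$ is bounded above. So the events $E_{iJ}$ occur with lower frequency at least $1/C_2$. Each $y_j$ is nonnegative and belongs to at most two blocks. Hence

$$\liminf_{t\to\infty}\bar y_t\ge\frac{\tau\nu}{2JC_2}.$$

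Since $\theta_1\equiv0$ and $\theta_2(\bar y_t)=\nu\bar y_t$, the theorem holds with $c_*=\tau\nu^2/(2JC_2)$. ∎
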